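# Can the narrowest neural networks be stable? – The price of minimal width in classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class stability of Liu and Hansen is the integral of the distance to the decision boundary. Wide networks can match any classification function in both accuracy and class stability. We ask what remains of this when the width equals the input dimension $d$, the least width at which accuracy is possible. Such networks face topological obstructions, and the errors these force can have tiny volume while lying close to many inputs. We prove that, for every $\ell^p$ norm with $1<p<\infty$, the worst-case fraction of class stability lost at width $d$ has order exactly $1/d$. The upper bound holds for all measurable classification functions on compact sets, with any number of classes, and also for $p=\infty$. The results cover ReLU, leaky ReLU, tanh and the other standard monotone activations.

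## 1. Introduction

Liu and Hansen [1] measure the stability of a classification function by integrating the distance to its decision boundary. They prove that shallow networks of unrestricted width approximate any such function with arbitrarily little loss of accuracy or stability. They also prove that deep networks interpolate it away from the decision boundary, using width $d+2$ plus the number of outputs.

Accuracy alone needs less. For $d\ge2$, ReLU networks of width $d$ are dense in $L^1$ on compact sets [9]. No smaller width works, since the network is then constant along a family of parallel lines. At width $d$, however, a class cannot enclose another class. The network must dig a tunnel of wrong labels out to the exterior. Accuracy does not see a thin tunnel, but class stability does, because the tunnel supplies adversarial examples for all the points around it. This raises the following question.

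> *How much class stability must an accurate network of minimal width give up?*

A classification function can have enclosed and linked components at every scale, so it is not clear that any fixed fraction of its stability can be kept. We show that all these obstructions can be removed together at a relative cost of $O(1/d)$, and that this order is optimal.

## 2. Main results

We call a network on $\mathbb R^d$ *narrow* if all its hidden layers have width at most $d$. We write $[\psi]$ for the classification function predicted by a network $\psi$, $h_f$ for the $\ell^p$ distance to the decision boundary of $f:\mathcal M\to\{1,\dots,q\}$, and
$$\mathcal S^p(f)=\int_{\mathcal M}h_f\,d\mu$$
for the class stability. Full definitions are in Section 4. The *admissible* activations defined there include ReLU, leaky ReLU, tanh, sigmoid, softplus, ELU and GELU.

**Theorem 2.1 (Interpolation theorem for narrow networks).** *For every $1<p\le\infty$ there is a constant $C_p$ with the following property. Let $d\ge C_p$, let $f$ be a classification function on a compact set $\mathcal M\subset\mathbb R^d$, and let $E\subset\mathcal M$ be finite. Then there is a null set $T$, disjoint from $E$, such that:*

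1. *We have*
$$\int_{\mathcal M}\min\{h_f(x),\operatorname{dist}(x,T)\}\,dx\ \ge\ \Big(1-\frac{C_p}{d}\Big)\mathcal S^p(f).$$
2. *For every admissible activation and all compact sets $K_i\subset f^{-1}(i)\setminus T$, there is a narrow network $\psi$ with $[\psi]=i$ on $K_i$ for $i=1,\dots,q$.*

**Theorem 2.2 (Stability approximation theorem for narrow networks).** *Let $p,d,f,E$ be as in Theorem 2.1. For every admissible activation and every $\epsilon>0$, there is a narrow network $\psi$ such that*
$$\mathcal S^p([\psi])\ge\Big(1-\frac{C_p}{d}\Big)\mathcal S^p(f)-\epsilon,\qquad [\psi]=f\ \text{on }E,\qquad \mu\{[\psi]\ne f\}<\epsilon .$$

**Theorem 2.3 (The order $1/d$ is optimal).** *For every $1\le p<\infty$ there is $c_p>0$ with the following property. For each $d\ge2$ there are a two-class function $f$ on a cube in $\mathbb R^d$ and an $\epsilon>0$ such that*
$$\mu\{[\psi]\ne f\}<\epsilon\quad\Longrightarrow\quad \mathcal S^p([\psi])\le\Big(1-\frac{c_p}{d}\Big)\mathcal S^p(f)<\mathcal S^p(f)$$
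*for every narrow network $\psi$, of any depth, with a continuous nondecreasing activation.*

**Remark 2.4 (Interpretation of the theorems).** Fix $1<p<\infty$ and a nondecreasing admissible activation. Below width $d$, accuracy fails in general. At width $d$, the worst-case relative loss of class stability lies between $c_p/d$ and $C_p/d$. At width $d+1$ there is no loss (Remark 7.1). The constant $C_p$ does not depend on the domain, the number of classes, or the regularity and topology of the classes.

### 2.1. Endpoints and depth – What remains open?

We do not determine the order at the endpoints: for $p=1$ we prove only the lower bound on the loss, and for $p=\infty$ only the upper bound. Our constant $C_p$ is large and not optimised, so Theorem 2.2 is a statement about high dimensions. Like the theorems of [1], it is an existence result and gives no bound on the size of the network.

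### 2.2. Related work

***Class stability:*** The notion and the form of Theorem 2.2 come from [1], whose fixed-width result rests on Kidger and Lyons [10]. Von Berg et al. [13] relate class stability to the number of parameters needed to fit noisy data.

***Minimal width:*** Hanin and Sellke [2] show that $d+1$ is the minimal ReLU width for uniform approximation of scalar functions. Johnson [3] proves the lower bound for other activations. Cai [8] and Kim, Min and Park [9] prove universality in integral norms at width $d$, for leaky ReLU and ReLU respectively. Approximation in integral norms gives no control of the distance to the decision boundary. Theorem 2.2 adds that control, at the optimal order.

***Topological obstructions:*** Decision regions of narrow networks are studied by Nguyen, Mukkamala and Hein [4] and by Beise, Dias Da Cruz and Schröder [5]. Recently, Kuehn, Kuntz and Wöhrer [6] analysed tunnels in narrow ResNets, and Ren and Lim [7] studied linking. To our knowledge, the cost of these obstructions in class stability has not been considered before.

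***Methods:*** We borrow Whitney's choice of scales [16], the Federer–Fleming deformation onto a skeleton [14], staggered cuts in the manner of Kolmogorov and Ostrand [15], and randomly shifted dyadic grids. Approximation of flows by narrow leaky ReLU networks is due to Duan et al. [11]; see also Hwang [12]. The view of a ReLU layer as a projection onto a half-space appears in [2, 9]. Generating polynomial vector fields by Lie brackets is standard in control theory; see [18].

## 3. Narrow networks must dig tunnels

The basic obstruction is known [3, 5]. We include the proof of the form that we need.

**Proposition 3.1 (Maximum principle).** *Let $u:\mathbb R^d\to\mathbb R$ be a narrow network with a continuous nondecreasing activation $\rho$. The maximum of $u$ over a closed ball is attained on its boundary.*

*Proof.* Pad the hidden layers to width $d$. Perturb their matrices to be invertible, and replace $\rho(t)$ by $\rho(t)+\eta t$ with $\eta>0$. The new network is an affine function composed with a homeomorphism of $\mathbb R^d$. It is therefore constant or open, and so has the stated property. The property passes to locally uniform limits. ∎

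Here is a heuristic for the rate $1/d$, which the proofs will not use. Take $p=2$ and a point at distance $1$ from the decision boundary. Extending the boundary by a length $\ell$ in a typical direction brings it about $\ell/\sqrt d$ closer. If the extension is confined to a thin skeleton of a grid of mesh $\ell$, Pythagoras' theorem gives back about $\ell^2$. The largest value of $\ell/\sqrt d-\ell^2$ has order $1/d$.

## 4. Definitions

Throughout, $\mu$ is Lebesgue measure. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the $\ell^p$ norm, and $1/p+1/p'=1$.

**Definition 4.1 (Classification function and class stability [1]).** A classification function is a measurable map $f:\mathcal M\to\{1,\dots,q\}$ on a compact set $\mathcal M\subset\mathbb R^d$. Its extension $\bar f$ equals $-1$ outside $\mathcal M$. For $x\in\mathcal M$, put
$$h_f(x)=\inf\{\|x-z\|:\bar f(z)\ne\bar f(x)\},\qquad \mathcal S^p(f)=\int_{\mathcal M}h_f\,d\mu .$$

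**Definition 4.2 (Network and prediction).** A network is a map $W_L\circ\rho\circ\cdots\circ\rho\circ W_1$, where the $W_l$ are affine and $\rho$ acts componentwise. If $\psi$ has $q$ outputs, then $[\psi](x)$, for $x\in\mathcal M$, is the least index $i$ maximising $\psi_i(x)$.

Narrow networks are closed under composition, since adjacent affine maps merge.

**Definition 4.3 (Admissible activation).** A continuous function $\rho$ is admissible if $\rho(t)=\max(t,\alpha t)$ for some $0\le\alpha<1$, or if $\rho$ is twice differentiable at some $t_0$ with $\rho'(t_0)\rho''(t_0)\ne0$.

## 5. The cut and its cost

Fix $1<p\le\infty$ and set
$$a=\max(p',2),\quad b=a+1,\quad m=\lceil a\rceil+2,\quad k=2m+2,\quad B=100k^2 .$$
Assume $d\ge2k$. In this section, constants $C$ depend only on $p$. After a translation and a dilation, we may assume $\mathcal M\subset(0,1)^d$.

Let $F$ be the complement in $\mathbb R^d$ of the union of the interiors of the classes $f^{-1}(i)$. Put $h=\operatorname{dist}(\cdot,F)$. A connected set that misses $F$ lies in a single class. Hence $h=h_f$ on $\mathcal M$, and $h=0$ elsewhere.

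Choose a uniformly random $k$-element set $J\subset\{1,\dots,d\}$, and then a uniformly random shift $\xi\in[0,1]^J$. Let $V$ be the span of the coordinate vectors $e_j$, $j\in J$. Let $\pi$ be the coordinate projection onto $V$, and $\pi^\perp=\mathrm{id}-\pi$. Define the distance to $F$ along $V$ by
$$\delta(y)=\min\{\|y-z\|:z\in F,\ y-z\in V\}\in[0,1].$$
For $n\ge0$, put
$$\Sigma_n=\{y:\ y_j-\xi_j\in2^{-n}\mathbb Z\text{ for at least }m\text{ indices }j\in J\},$$
$$T_n=\{y\in\Sigma_n:\delta(y)\le B2^{-n}\},\qquad T=\bigcup_{n\ge0}T_n,\qquad h_T=\operatorname{dist}(\cdot,F\cup T). \tag{5.1}$$
The *cut* $T$ is a null set, and it almost surely avoids any given finite set.

**Proposition 5.1 (Cost of the cut).** $\displaystyle\mathbb E\int(h-h_T)\,d\mu\le\frac Cd\int h\,d\mu$.

For $I\subset\{1,\dots,d\}$ and $0<\theta\le1$, consider the norm obtained by multiplying the coordinates in $I$ by $\theta$ before taking $\|\cdot\|$. Let $h_{I,\theta}$ be the distance to $F$ in this norm.

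**Lemma 5.2 (Discounting a few coordinates).** $\displaystyle\mathbb E\int(h-h_{J,\theta})\,d\mu\le\frac{C\theta^{-a}}d\int h\,d\mu$.

*Proof.* Fix $I$, and put $u=h_{I,\theta}$ and $u_j=h_{I\cup\{j\},\theta}$ for $j\notin I$. Then $\theta u\le u_j\le u\le h$. The function $u$ is compactly supported and $1$-Lipschitz for $\|\cdot\|$, so $\sum_j|\partial_ju|^{p'}\le1$ almost everywhere. We will show that
$$\int(u-u_j)\le C\theta^{-a}\int u\,|\partial_ju|^{p'}. \tag{5.2}$$
If $|I|<k$, the average of the right side over $j\notin I$ is at most $2C\theta^{-a}d^{-1}\int h$. Adding the elements of $J$ one at a time then proves the lemma.

Let $z\in F$ attain $u_j(x)$, and put $t=z_j-x_j$. Since $x+te_j-z$ has $j$-th coordinate zero,
$$\big\|\big(u(x+te_j),\,\theta t\big)\big\|\le u_j(x). \tag{5.3}$$

*Case 1: $p<\infty$.* Let $g(x)=\sup_{s\ne0}(u(x)-u(x+se_j))_+/|s|$. By Hölder's inequality and (5.3),
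$$u(x)\le u(x+te_j)+g(x)|t|\le\big(1+(g(x)/\theta)^{p'}\big)^{1/p'}u_j(x).$$
Thus $u-u_j\le\theta^{-p'}ug^{p'}$.

Put $U=u^{1+1/p'}$. Whenever $u(y)\le u(x)$, we have $u(x)^{1/p'}(u(x)-u(y))\le U(x)-U(y)$. So $u^{1/p'}g$ is bounded by the uncentred one-dimensional maximal function of $\partial_jU$ in direction $e_j$. The Hardy–Littlewood maximal operator is bounded on $L^{p'}(\mathbb R)$ because $p'>1$ [16, Ch. I]. Hence
$$\int ug^{p'}\le C\int|\partial_jU|^{p'}\le C\int u|\partial_ju|^{p'},$$
which gives (5.2).

*Case 2: $p=\infty$.* By (5.3), $|t|\le u(x)/\theta$ and $u(x+te_j)\le u_j(x)$. Follow the segment from $x$ towards $x+te_j$ until $u$ first equals $u_j(x)$. On this part of the segment $u\ge\theta u(x)$. Therefore
$$u(x)-u_j(x)\le\int_{\mathbb R}|\partial_ju(x+se_j)|\,\mathbf 1\{|s|\le\theta^{-2}u(x+se_j)\}\,ds .$$
The right side has integral $2\theta^{-2}\int u|\partial_ju|$ in $x$, which gives (5.2). ∎

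*Proof of Proposition 5.1.* Fix $J$ and $x\notin F$. Write $h=h(x)$ and $h_\theta=h_{J,\theta}(x)$, and put
$$\Theta=\{2^{-2},2^{-3},\dots\},\qquad G=\sum_{\theta\in\Theta}\theta^b(h-h_\theta).$$
Since $b=a+1$, Lemma 5.2 reduces the proposition to the estimate
$$\mathbb E_\xi\big(h-h_T(x)\big)\le CG. \tag{5.4}$$

Let $y\in T_n$ and put $\ell=2^{-n}$, $r=\|\pi^\perp(x-y)\|$ and $s=\|\pi(x-y)\|$. Then $\|x-y\|=\|(r,s)\|$ and $s\ge\operatorname{dist}(x,\Sigma_n)$. Some $z\in F$ satisfies $y-z\in V$ and $\|y-z\|\le B\ell$. Consequently
$$h_\theta\le\big\|\big(r,\ \theta(s+B\ell)\big)\big\|\qquad(\theta\in\Theta). \tag{5.5}$$
If $G=0$, letting $\theta\to0$ gives $r\ge h$, and (5.4) follows. Assume from now on that $G>0$.

**Claim.** *There are numbers $\theta_n\in\Theta$, independent of $\xi$, such that:*

* (a) *Every $y\in T_n$ satisfies $h-\|x-y\|\le CG\theta_n^{-b}$.*
* (b) *If $\theta_n<1/4$ and $\operatorname{dist}(x,T_n)<h$, then $\operatorname{dist}(x,\Sigma_n)\le C\theta_n2^{-n}$.*
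* (c) *The sequence $(\theta_n)$ takes each value below $1/4$ at most $C$ times.*

First let $p<\infty$. Put $D=h^{p-1}G$, so that $h^p-h_\theta^p\le pD\theta^{-b}$. For $\theta\in\Theta$ we have $\theta^p(s+B\ell)^p\le s^p/2+(2B\theta\ell)^p$. Let $\theta_n$ be the largest $\theta\in\Theta$ with $\theta^{b+p}\ell^p\le D$. Then (5.5) gives
$$h^p-\|x-y\|^p\le CD\theta_n^{-b}-s^p/2. \tag{5.6}$$
Dividing by $h^{p-1}$ proves (a). If $\theta_n<1/4$, maximality gives
$$\theta_n^{b+p}\ell^p\le D<(2\theta_n)^{b+p}\ell^p .$$
This proves (c). It also shows that the right side of (5.6) is positive only if $s\le C\theta_n\ell$, which proves (b).

Now let $p=\infty$. Only points $y$ with $\|x-y\|<h$ matter, and these have $s<h$. Let $\theta_n$ be the largest $\theta\in\Theta$ with $\theta(h+B\ell)\le h/2$. By (5.5), $h_{\theta_n}\le\max(r,h/2)$. Hence $h-r\le2(h-h_{\theta_n})\le2G\theta_n^{-b}$, which proves (a). If $\theta_n<1/4$, then $2B\theta_n\ell\le h<8B\theta_n\ell$. This proves (b) and (c), and completes the Claim.

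The coordinates of $\xi$ are independent, so
$$\mathbb P_\xi\{\operatorname{dist}(x,\Sigma_n)\le t2^{-n}\}\le\binom km(2t)^m .$$
By (a), the levels with $\theta_n=1/4$ together reduce $h$ by at most $CG$. Summing over the other levels gives
$$\mathbb E_\xi\big(h-h_T(x)\big)\le CG+CG\sum_{\theta\in\Theta}\theta^{m-b}\le CG,$$
because $m>b$. This is (5.4). ∎

## 6. Proof of Theorem 2.1

We first separate the cut classes by flows, and then realise these flows by narrow networks.

**Proposition 6.1 (The cut untangles the classes).** *Fix any $J$ and $\xi$, and number the coordinates so that $J=\{1,\dots,k\}$. Let $K_i\subset f^{-1}(i)\setminus T$ be compact. There are $L>0$ and a composition $\Phi$ of three flow maps of smooth, compactly supported, $V$-valued vector fields such that*
$$|\Phi_1(y)/L-i|<1/4\qquad(y\in K_i,\ i=1,\dots,q).$$

*Proof.* It suffices to use bounded Lipschitz $V$-valued fields. By Gronwall's inequality, mollifying them and cutting them off far away preserves the strict inequality.

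Translate so that $\xi=0$, and put $K=\bigcup_iK_i$. Choose $\delta_0\in(0,1]$ smaller than all the distances between different sets $K_i$. The Lipschitz functions
$$\delta_\Lambda(y)=\min_{z\in F}\big(\|\pi(y-z)\|+\Lambda\|\pi^\perp(y-z)\|\big)$$
increase to $\delta$ as $\Lambda\to\infty$, since $F$ is closed. On the compact set $K\cap\Sigma_n$ we have $\delta>B2^{-n}$. We may therefore fix $\Lambda$ so that $\delta_\Lambda>B2^{-n}$ on $K\cap\Sigma_n$ for each of the finitely many $n\ge0$ with $B2^{-n}\ge\delta_0$. Put
$$\sigma=\max(\delta_0,\delta_\Lambda),\qquad \lambda=\log_2(B/\sigma).$$
The function $\sigma$ is $1$-Lipschitz along $V$. The function $\lambda$ is positive, bounded and Lipschitz. By construction,
$$K\cap\{\lambda\ge n\}\cap\Sigma_n=\emptyset\qquad(n\ge0). \tag{6.1}$$

For $1\le j\le k$, let $\lambda_j=\lambda-j/k$ and $n_j=\lfloor\lambda_j\rfloor$. Define a $V$-valued field $X$ by
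$$X_j(y)=\operatorname{dist}(\lambda_j(y),\mathbb Z)\,\sin\!\big(2\pi\,2^{n_j(y)}y_j\big).$$
It is bounded and Lipschitz, because the first factor vanishes where $n_j$ jumps. Let $\phi_t$ be its flow.

**Claim 1.** *For all $y$ and all $t\ge0$,*
$$\|\phi_t(y)-y\|\le\frac{\sigma(y)}{12k},\qquad |\lambda(\phi_t(y))-\lambda(y)|<\frac1{4k}.$$

Put $n=\lfloor\lambda(y)\rfloor-2$. As long as the second inequality holds, we have $n_j\ge n$ along the trajectory. Then $|X_j|$ is at most a constant times the distance of the $j$-th coordinate from $2^{-n}\mathbb Z$, so that coordinate cannot cross $2^{-n}\mathbb Z$. It therefore moves by at most $2^{-n}\le8\sigma(y)/B$. Summing over $j\le k$ gives the first inequality.

The first inequality in turn bounds the change of $\lambda$ by $-\log_2(1-1/(12k))<1/(6k)$. By continuity, the second inequality never fails.

**Claim 2.** *There is a compact set $\Gamma\subset V$, contained in finitely many affine subspaces of dimension $m$, such that $\operatorname{dist}(\pi\phi_t(y),\Gamma)\to0$ uniformly on $K$ as $t\to\infty$.*

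By (6.1) and compactness, there is $\eta>0$ such that each $y\in K$ has at most $m-1$ of its first $k$ coordinates within $\eta$ of $2^{-\lfloor\lambda(y)\rfloor}\mathbb Z$. The numbers $\lambda_j(y)$ are equally spaced modulo $1$, so at most one of them is at distance less than $1/(2k)$ from $\mathbb Z$. Discard these at most $m$ indices.

For every remaining $j$, Claim 1 shows that $n_j$ is constant along the trajectory of $y$. The $j$-th coordinate thus solves
$$\dot w=\alpha(t)\sin(2\pi\,2^{n_j}w),\qquad \alpha(t)\ge1/(4k).$$
It starts at distance at least $\eta$ from $2^{-n_j}\mathbb Z$, because $n_j\le\lfloor\lambda(y)\rfloor$. It therefore converges to a point of $2^{-n_j}(\mathbb Z+\frac12)$, at a rate that is uniform in $y$.

Fix an integer $N\ge1+\sup\lambda$. Let $\Gamma$ consist of the points in a large closed cube of $V$ that have at most $m$ coordinates outside $2^{-N}\mathbb Z$. This proves Claim 2.

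**Claim 3.** *The compact sets $K_i^+=\{y+v:\ y\in K_i,\ v\in V,\ \|v\|\le\sigma(y)/4\}$ are pairwise disjoint.*

Otherwise there are $y\in K_i$ and $y'\in K_{i'}$, with $i\neq i'$, such that $y-y'\in V$ and
$$\|y-y'\|\le\tfrac12\max(\sigma(y),\sigma(y')).$$
The segment from $y$ to $y'$ meets $F$, so $\delta\le\|y-y'\|$ at both of its ends. Also $\delta_0\le\|y-y'\|$. Hence $\sigma\le\|y-y'\|$ at both ends, which is a contradiction.

We can now separate the classes. Let $P$ be the projection onto the coordinates $2,\dots,k$, whose range has dimension $2m+1$. The difference set $P\Gamma-P\Gamma$ lies in finitely many affine subspaces of dimension at most $2m$. Hence there are $v_i\in V$ with $\|v_i\|\le\delta_0/8$ such that the compact sets $P(\Gamma+v_i)$ are pairwise disjoint. By Claim 2, we can fix $t$ so large that the sets
$$Q_i=P\big(\phi_t(K_i)+v_i\big)$$
are pairwise disjoint.

The first of our three maps is $\phi_t$. The second is the time-one map of a bounded Lipschitz $V$-valued field equal to $v_i$ on $K_i^+$. Such a field exists by Claim 3, and by Claim 1 its time-one map translates $\phi_t(K_i)$ by $v_i$. The third is the time-one map of $L\beta(Py)e_1$, where $\beta$ is bounded, Lipschitz and equal to $i$ on $Q_i$. It adds $Li$ to the first coordinate on $\phi_t(K_i)+v_i$. Taking $L$ large finishes the proof. ∎

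The map $\Phi$ leaves the last coordinate unchanged. This is what allows us to treat ReLU, whose layers are not invertible: the last coordinate can serve as a clock.

**Proposition 6.2 (Realisation by narrow networks).** *Let $d\ge2$. Let $\Phi$ be a finite composition of flow maps of smooth, compactly supported fields on $\mathbb R^d$ whose last component is zero. For every admissible activation and every compact $K$, the function $\Phi_1$ is a uniform limit on $K$ of narrow networks.*

*Proof. Case 1: ReLU.* Call a map
$$y\mapsto y+\ell(y)_+\,v,\qquad \ell\text{ affine},\quad \nabla\ell\cdot v=-1,$$
a *fold*. Take $-\ell$ as one affine coordinate, and choose the other $d-1$ coordinates to be constant along $v$. A fold then applies ReLU to the first coordinate and fixes the rest. On a compact set, the fixed coordinates can be shifted to be positive. So a fold is computed there by one hidden layer of width $d$.

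Write $y=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ and $\Phi(z,t)=(\Psi_t(z),t)$. Choose $R$ so that $K$ and the support of $\Phi-\mathrm{id}$ lie in $\{|t|<R\}$. The curves $s\mapsto\Psi_s^{-1}(\zeta)$ are the solutions of $\dot z=Z(z,s)$, where
$$Z(z,s)=(\partial_s\Psi_s^{-1})(\Psi_s(z))$$
is smooth and compactly supported. The solution that starts from $z$ at time $t$ equals $\Psi_t(z)$ at time $R$.

Let $Q$ be a closed ball containing a unit neighbourhood of all the solutions started from points of $K$. Shallow ReLU networks are dense in the continuous functions on a compact set [17]. Given $\eta>0$, we can therefore approximate $Z$ within $\eta$ on $Q\times[-R,R]$ by
$$\tilde Z(z,s)=\sum_{l=1}^N g_l(z,s)_+\,w_l ,$$
where the $g_l$ are affine and $w_l\in\mathbb R^{d-1}$. Let $H\ge1$ bound all the $|g_l|$ on this set.

Let $\tau>0$ be small and put $\gamma=\tau/(2NH)$. Suppose that all current points have $z\in Q$ and $t\ge s$. For one of the functions $g=g_l(\cdot,s_0)$, with $|s_0|\le R$ and $w=w_l$, apply the fold given by
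$$\ell(z,t)=s+\gamma g(z)-t,\qquad v=\big(\tau w/\gamma,\ 1+\tau\nabla g\cdot w\big).$$
Then apply the fold $t\mapsto\max(t,s+\tau/N)$. For small $\tau$, the last entry of $v$ lies in $[0,2]$. Any point moved by the first fold therefore has $t\le s+2\gamma H=s+\tau/N$, both before and after that fold. The combined effect is
$$(z,t)\mapsto\big(z+\tau\beta w,\ \max(t,s+\tau/N)\big),\qquad 0\le\beta\le g(z)_+ .$$
Here $\beta=g(z)_+$ if $t=s$, and $\beta=0$ if $t\ge s+\tau/N$.

Start at $s=s_0$ and perform this operation for $l=1,\dots,N$, advancing $s$ by $\tau/N$ each time. The outcome is as follows.

* A point with $t=s_0$ moves to $(z+\tau\tilde Z(z,s_0)+O(\tau^2),\ s_0+\tau)$.
* A point with $s_0<t<s_0+\tau$ moves to $(z+O(\tau),\ s_0+\tau)$.
* A point with $t\ge s_0+\tau$ stays fixed.

Choose $\tau$ with $2R/\tau$ an integer, and sweep $s_0$ from $-R$ to $R-\tau$. Each point of $K$ waits until the sweep reaches it, makes at most one move of size $O(\tau)$, and then follows an Euler scheme. By the discrete Gronwall inequality, its final position is within $C_Z\eta+O(\tau)$ of $\Psi_t(z)$, where $C_Z$ depends only on $Z$ and $R$. The same estimate keeps all intermediate positions in $Q$. Choosing first $\eta$ and then $\tau$ small proves this case.

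*Case 2: leaky ReLU.* The iterates of $\rho$ converge locally uniformly to ReLU. Replace each ReLU layer from Case 1 by sufficiently many $\rho$-layers.

*Case 3: $\rho'(t_0)\rho''(t_0)\ne0$.* Let $\mathcal L$ be the set of continuous fields $X$ such that, on every compact set, there are narrow networks equal to $\mathrm{id}+\tau X+o(\tau)$ uniformly as $\tau\to0$. Composing networks shows that $\mathcal L$ is a vector space. It is closed under locally uniform limits and contains the affine fields. By Euler's method, the flow maps of any complete smooth field in $\mathcal L$ are locally uniform limits of narrow networks.

Conjugation now shows that $\mathcal L$ is invariant under pull-back by these flow maps, and by invertible linear maps. Differentiating along the flow, we see that $\mathcal L$ is closed under Lie brackets with its complete smooth members.

By Taylor's formula,
$$\frac{\rho(t_0+sy)-\rho(t_0)}{s\rho'(t_0)}=y+\frac{\rho''(t_0)}{2\rho'(t_0)}\,sy^2+o(s).$$
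Take $s$ proportional to $\tau$ in the first coordinate, and $s=\tau^2$ in the others. This gives $y_1^2e_1\in\mathcal L$.

If $y_1^ne_1\in\mathcal L$, then linear changes of variables and limits give all the fields $(w\cdot y)^nv$. These span the homogeneous polynomial fields of degree $n$. In particular, $\mathcal L$ contains the complete fields $y_1y_2e_1$ and $y_1y_2e_2$. The identity
$$[y_1^ne_2,\ y_1y_2e_1]+n\,[y_1^ne_1,\ y_1y_2e_2]=y_1^{n+1}e_1$$
shows by induction that $\mathcal L$ contains every polynomial field. By Weierstrass' theorem it contains every continuous field. Hence $\Phi$ is a locally uniform limit of narrow networks. ∎

*Proof of Theorem 2.1.* Take $C_p$ at least as large as $2k$ and as the constant in Proposition 5.1. By that proposition, we can fix $J$ and $\xi$ so that the set $T$ in (5.1) avoids $E$ and satisfies statement 1.

Given the sets $K_i$, Propositions 6.1 and 6.2 provide a scalar narrow network $u$ with $|u-i|<1/2$ on $K_i$. Put $\psi_i=2iu-i^2$ for $i=1,\dots,q$. This changes only the final affine map. Since $\psi_i=u^2-(u-i)^2$, we have $[\psi]=i$ on $K_i$. ∎

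## 7. Proof of Theorem 2.2

Take $T$ from Theorem 2.1, and let $h_T=\min(h_f,\operatorname{dist}(\cdot,T))$, extended by zero outside $\mathcal M$. This function is $1$-Lipschitz. Choose $\eta>0$ with $\eta\mu(\mathcal M)\le\epsilon$.

Since $T$ is null, there are compact sets $P_i\subset f^{-1}(i)\setminus T$ with $\mu(\mathcal M\setminus\bigcup_iP_i)<\epsilon$. Put
$$K_i=P_i\cup\big(E\cap f^{-1}(i)\big)\cup\{x\in f^{-1}(i):h_T(x)\ge\eta\}.$$
The last set is compact, because the compact set $\{h_T\ge\eta\}$ is covered by the disjoint interiors of the classes. Thus $K_i$ is a compact subset of $f^{-1}(i)\setminus T$.

Theorem 2.1 gives a narrow network with $[\psi]=f$ on $\bigcup_iK_i$. This proves the interpolation and accuracy statements.

If $f(x)=i$ and $h_T(x)>\eta$, the ball of radius $h_T(x)-\eta$ about $x$ lies in $K_i$. Hence $h_{[\psi]}\ge h_T-\eta$ on $\mathcal M$. Integrating and using statement 1 of Theorem 2.1 completes the proof. ∎

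**Remark 7.1 (One more neuron).** At width $d+1$ one can take $T=\emptyset$. Embed the input as $(0,x)\in\mathbb R^{d+1}$. Choose a smooth, compactly supported field parallel to $e_1$ that equals $ie_1$ on $[0,q]\times K_i$. Proposition 6.2, applied to its time-one map, gives a network of width $d+1$ that is close to $i$ on $K_i$. The argument above then gives $\mathcal S^p([\psi])\ge\mathcal S^p(f)-\epsilon$. For ReLU this also follows from [2].

## 8. Proof of Theorem 2.3

We place a small island at every point of a lattice. The next lemma shows that the start of each tunnel already costs a fraction of order $1/d$, whatever its direction.

**Lemma 8.1.** *Let $1\le p<\infty$, and let $U$ be uniform on $[-\frac12,\frac12]^d$. There are $r\in(0,\frac18]$ and $\kappa>0$, depending only on $p$, such that*
$$\mathbb E\min(\|U\|,\|U-w\|)\le(1-\kappa/d)\,\mathbb E\|U\|\qquad\text{whenever }\|w\|_2=r .$$

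*Proof.* The positive constants $c,C$ below depend only on $p$. The variables $X_j=|U_j|^p-|U_j-w_j|^p$ are independent, and $|X_j|\le p|w_j|$. The function $t\mapsto\mathbb E|U_j-t|^p$ is even and smooth on $[-\frac18,\frac18]$, so $|\mathbb EX_j|\le Cw_j^2$. On the event $U_j\ge\frac14$ we have $|X_j|\ge c|w_j|$. Thus $\operatorname{Var}X_j\ge cw_j^2$ once $r$ is small.

Put $X=\sum_jX_j$ and $Y=X-\mathbb EX$. Then $\mathbb EY^2\ge cr^2$ and $\mathbb EY^4\le Cr^4$. Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge cr.$$
Hence $\mathbb EX_+\ge\frac12\mathbb E|Y|-|\mathbb EX|\ge cr-Cr^2$. Fix $r$ so that the last expression is positive, and call its value $p\kappa$. Since $\|U\|\le d^{1/p}$,
$$\mathbb E(\|U\|-\|U-w\|)_+\ge\frac{\mathbb EX_+}{p\,d^{1-1/p}}\ge\frac\kappa d\,\mathbb E\|U\|.\qquad∎$$

*Proof of Theorem 2.3.* Let $N>2d$ be an integer and $0<\eta<r$. The cube $\mathcal M=[\frac12,N+\frac12]^d$ is tiled by unit cells with centres $z\in\{1,\dots,N\}^d$. Let $f=2$ on the Euclidean balls of radius $\eta$ about these centres, and $f=1$ elsewhere. Let $\epsilon$ be the volume of one such ball, and put $A=\mathbb E\|U\|$.

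There are $(N-2d)^d$ cells at distance at least $d$ from $\partial\mathcal M$. On each of them, $h_f(x)\to\|x-z\|$ as $\eta\to0$. Therefore
$$\liminf_{\eta\to0}\mathcal S^p(f)\ge(N-2d)^dA. \tag{8.1}$$

Let $\psi$ be narrow, with $\mu\{[\psi]\ne f\}<\epsilon$. Then each of the small balls contains a point $z'$ with $[\psi](z')=2$, and so with $\psi_2(z')>\psi_1(z')$. Apply Proposition 3.1 to $\psi_2-\psi_1$. It gives a point $y_z$ with $\|y_z-z\|_2=r$ and $[\psi](y_z)=2$. For every $x$ in the cell of $z$ with $[\psi](x)=1$, it follows that
$$h_{[\psi]}(x)\le\min(\|x-z\|,\|x-y_z\|)+d\eta .$$
The points with $[\psi]=2$ have total measure at most $(N^d+1)\epsilon$, and $h_{[\psi]}\le N$ everywhere. Lemma 8.1 now gives
$$\mathcal S^p([\psi])\le N^d(1-\kappa/d)A+N^dd\eta+N(N^d+1)\epsilon . \tag{8.2}$$

The last two terms do not depend on $\psi$, and they tend to zero with $\eta$. Choose $N$ so large that
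$$N^d(1-\kappa/d)<(N-2d)^d\big(1-\kappa/(2d)\big),$$
and then choose $\eta$ small. Comparing (8.1) with (8.2) proves the theorem with $c_p=\kappa/2$. ∎
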